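\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}

\title{\bf The Price of Resilience for Gross Substitutes\\ and Matroid Rank Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the selection of $\alpha$ elements when an attacker then removes the most damaging $\beta$ of them. We ask how much approximation performance is lost because of the attacker. Let $\delta=\beta/\alpha$. For gross substitutes functions, which the greedy algorithm maximizes exactly when there is no attack, we show that the best polynomial-time ratio is $1-\sqrt\delta+O(\delta)$ as $\delta\to0$ and $(1-o(1))(1-\delta)$ as $\delta\to1$. One deterministic algorithm attains both. It is valid for all $\alpha$ and $\beta$, with no assumption on curvature, and the matching impossibility results are unconditional. For matroid rank functions, the best ratio is exactly $1-\delta$ for every $\delta\ge1/2$. Finally, we consider sums of matroid rank and budget-additive functions, which include coverage, facility location, and piecewise-linear concave-over-modular objectives. For such a sum with curvature $\kappa$, we obtain the attack-free ratio $1-\kappa/e$, up to $o(1)$, whenever $\beta=o(\alpha)$.
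\end{abstract}

\section{Introduction}

Many design tasks call for a small selection that stays useful after part of it is lost:
\begin{itemize}
\item \textit{(Sensor selection)} Which linear measurements keep the largest rank after some are jammed?
\item \textit{(Team selection)} Which robots can still be assigned to the most valuable tasks after some are disabled?
\item \textit{(Monitoring)} Which detector locations cover the most outbreak scenarios after some detectors are sabotaged?
\end{itemize}
Without attacks, each task has the form
\begin{equation}\label{eq:plain}
\max_{A\subseteq V,\ |A|\le\alpha} f(A)
\end{equation}
for a monotone submodular $f$. With attacks, it becomes
\begin{equation}\label{eq:res}
\max_{A\subseteq V,\ |A|\le\alpha}\ \ \min_{B\subseteq A,\ |B|\le\beta} f(A\setminus B).
\end{equation}

Krause et al.~\cite{krause} introduced~\eqref{eq:res} and gave a bicriteria algorithm whose running time is exponential in $\beta$. Orlin, Schulz, and Udwani~\cite{orlin} obtained the ratio $1-1/e-\epsilon$ for constant $\beta$, and $0.387$ for $\beta=o(\sqrt\alpha)$. Bogunovic et al.~\cite{bog} extended the latter ratio to $\beta=o(\alpha)$, up to logarithmic factors. Guarantees for larger $\beta$ appear in~\cite{bzc,tzoumas}, and depend on further parameters of $f$. For matroids, Bentert et al.~\cite{bentert} studied the parameterized complexity of retaining full rank, which is NP-hard already for one removal.

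Our starting point is the work of Tzoumas, Gatsis, Jadbabaie, and Pappas~\cite{tzoumas}. For any $\beta$, and for $f$ of curvature $\kappa_f$, they guarantee the ratio
\[
\max\Big(1-\kappa_f,\frac1{\beta+1}\Big)\frac{1-e^{-\kappa_f}}{\kappa_f}.
\]
They propose to separate the functions for which~\eqref{eq:res} is well approximable from the rest, and they suggest that~\eqref{eq:res} is easier when~\eqref{eq:plain} is easy~\cite[Remark~4]{tzoumas}. Their example of a function with the worst curvature, the matroid rank function, puts both ideas to the test. Problem~\eqref{eq:plain} is trivial for it, yet the bound above is only $O(1/\beta)$.

In this paper, we determine how much of the tractability of~\eqref{eq:plain} survives in~\eqref{eq:res}. With $\delta=\beta/\alpha$, our results are as follows.
\begin{itemize}
\item \textit{Near-optimality at any curvature.} For every gross substitutes function and every $\beta$, Algorithm~\ref{alg:gs} achieves a ratio of at least $(1-\epsilon)(1-\sqrt\delta)$ (Theorem~\ref{th:gs}).
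\item \textit{A matching limit.} The loss $\sqrt\delta$, including its leading constant, is unavoidable with subexponentially many evaluations of $f$. So resilience has a positive price at every fixed $\delta>0$, even when~\eqref{eq:plain} is trivial (Theorem~\ref{th:lower}).
\item \textit{An exact threshold for heavy attacks.} For matroid rank functions and $\delta\ge1/2$, the best ratio is $1-\delta$ (Theorems~\ref{th:rank} and~\ref{th:lower}).
\item \textit{The attack-free ratio for sums.} For explicit sums of matroid rank and budget-additive functions, Algorithm~\ref{alg:sum} achieves $1-\kappa_f/e-o(1)$ for all $\beta=o(\alpha)$ (Theorem~\ref{th:sum}). For coverage and facility location, this raises the guarantee from $0.387$ to the optimal $1-1/e$.
\end{itemize}

\section{Resilient Submodular Maximization}

\textit{Notation:} We write $X+j$ for $X\cup\{j\}$, $X-j$ for $X\setminus\{j\}$, $f(j)$ for $f(\{j\})$, and $f(X|Y)$ for $f(X\cup Y)-f(Y)$. For a vector $a$, we write $a(X)=\sum_{j\in X}a_j$.

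\begin{definition}[Monotone submodular function]
A function $f:2^V\to\mathbb R$ is monotone if $f(X)\le f(Y)$ whenever $X\subseteq Y$. It is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$.
\end{definition}

\begin{problem}\label{pr}
The input is a finite set $V$, an evaluation oracle for a monotone submodular $f$ with $f(\emptyset)=0$, and integers $1\le\beta<\alpha\le|V|$. The goal is to find $A\subseteq V$ with $|A|\le\alpha$ that maximizes
\[
\val(A)=\min_{B\subseteq A,\ |B|\le\beta}f(A\setminus B).
\]
\end{problem}

The attacker sees $A$, even when $A$ is chosen at random. We denote the optimal value by $f^\star$ and an optimal set by $A^\star$. Since $\val$ is monotone, we take $|A^\star|=\alpha$.

Throughout, $\delta=\beta/\alpha$, $r=\alpha-\beta$, and $\underline f$ is the $(\beta+1)$-th largest of the values $f(j)$. Selecting the $\beta+1$ best singletons shows that $f^\star\ge\underline f$. If $\underline f=0$, the attacker can remove every element of positive value, and $f^\star=0$. We therefore assume $\underline f>0$.

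\section{Algorithms for resilient submodular maximization}

We first define the function classes. We then state the algorithms and their guarantees, and explain the intuition behind them. All proofs are in the appendix.

\subsection{Gross substitutes and decomposable functions}

\begin{definition}[Gross substitutes]\label{def:gs}
The function $f$ is gross substitutes if, for all $X,Y\subseteq V$ and $I\subseteq X\setminus Y$, there is $J\subseteq Y\setminus X$ with
\[
f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I).
\]
\end{definition}

This is equivalent to the Kelso--Crawford condition and to M$^\natural$-concavity~\cite[Theorems~3.1 and~3.7]{murota}. One example is the \emph{weighted matroid rank}, the largest weight of an independent subset of $X$. Another is the value of the best assignment of the agents in $X$ to distinct tasks.

\begin{definition}[Decomposable function]
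We call $f$ decomposable if it is given as an explicit sum of terms with rational data, each of which is either
\begin{itemize}
\item a nonnegative multiple of a matroid rank function, with its own oracle; or
\item a budget-additive function $\min\{b,a(X)\}$, with $a,b\ge0$.
\end{itemize}
\end{definition}

Weighted coverage, facility location, sums of weighted matroid ranks, and sums of nondecreasing piecewise-linear concave functions of modular functions all have this form.

\begin{definition}[Curvature]
The curvature of $f$ is $\kappa_f=1-\min_{j:f(j)>0}f(j|V-j)/f(j)$.
\end{definition}

\subsection{Algorithms and their performance}

As in~\cite{orlin,tzoumas}, our solutions contain a \emph{bait} that absorbs the attack. We choose the bait by the following criterion.

\begin{definition}[Flat and saturated sets]
Let $h$ be monotone submodular with $h(\emptyset)=0$, and let $\theta\ge0$. A set $C$ is \emph{$(h,\theta)$-flat} if $h(X)\ge\theta|X|$ for all $X\subseteq C$. It is \emph{$(h,\theta)$-saturated} if, in addition, each $j\notin C$ has a set $Y_j$ with $j\in Y_j\subseteq C+j$ and $h(Y_j)\le\theta|Y_j|$.
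\end{definition}

One submodular minimization tests flatness. Every inclusion-maximal flat set is saturated.

\paragraph{Gross substitutes.}
The \emph{greedy order} of $Z\subseteq V$ repeatedly takes an element of $Z$ with the largest marginal gain over those already taken. For a price $t>0$, let $d_t(Z)$ be the number of these gains that are at least $t$, and let
\[
f_t(Z)=\max_{J\subseteq Z}\ \big(f(J)-t|J|\big).
\]
Let $\lambda=\lambda(\delta)$ be the root in $(0,1)$ of $\delta\lambda=(1-\delta)(1-\lambda)^2$, that is,
\[
\lambda(\delta)=\frac{2(1-\delta)}{2-\delta+\sqrt{4\delta-3\delta^2}},
\qquad\text{and let }\gamma=1-\lambda .
\]

\begin{algo}[with accuracy $0<\epsilon<1$]\label{alg:gs}\leavevmode
\begin{enumerate}
\item Set $C\leftarrow\emptyset$ and $t\leftarrow2\underline f$.
\item If $|C|+d_t(V\setminus C)\ge\alpha$, go to line 6.
\item If $C+j$ is $(f_t,t/\gamma)$-flat for some $j\notin C$, add $j$ to $C$ and go to line 2.
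\item If $t\le\epsilon\underline f/(2\alpha)$, go to line 6.
\item Set $t\leftarrow(1-\epsilon)t$ and go to line 2.
\item Let $L$ be the first $\alpha-|C|$ elements in the greedy order of $V\setminus C$. Return $A=C\cup L$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:gs}
Let $f$ be gross substitutes. For all $\alpha$ and $\beta$, Algorithm~\ref{alg:gs} runs in time polynomial in $|V|$ and $1/\epsilon$, and returns $A$ with $|A|=\alpha$ and
\[
\val(A)\ \ge\ (1-\epsilon)\,\lambda(\delta)\,f^\star\ \ge\ (1-\epsilon)\big(1-\sqrt\delta\,\big)f^\star .
\]
\end{theorem}

\paragraph{Matroid rank functions.}
Against heavy attacks, we use the whole budget as bait.

\begin{algo}[with size $c$]\label{alg:bait}
Start from $C=\emptyset$. Repeat $c$ times: add to $C$ an element $j\notin C$ that maximizes $\min_{X\subseteq C}f(X+j)/(|X|+1)$. Return $C$.
\end{algo}

\begin{theorem}\label{th:rank}
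Let $f$ be a matroid rank function, and let $\beta\ge\alpha/2$. Algorithm~\ref{alg:bait} with $c=\alpha$ runs in polynomial time and returns $A$ with $\val(A)\ge(1-\delta)(f^\star-1)$.
\end{theorem}

\paragraph{Decomposable functions.}
Let $\ell_j=f(j|V-j)$. By Lemma~\ref{lem:split}, we can write $f=\ell+\sum_ug_u$, where each $g_u$ is again a multiple of a matroid rank function or is budget-additive. Let $\mathcal F_u=2^V$ in the first case and $\mathcal F_u=\{\emptyset,V\}$ in the second. Define
\[
H_u(x,s)=\min_{F\in\mathcal F_u}\Big(s\,g_u(F)+\sum_{j\notin F}x_jg_u(j)\Big),
\qquad
\Phi(x)=\ell\cdot x+\sum_u\int_0^\infty e^{-s}H_u(x,s)\,ds .
\]
The function $\Phi$ is concave. Let $\bar\delta=\max(\beta,\ln\alpha)/\alpha$ and $\eta=(\bar\delta\ln(e/\bar\delta))^{1/3}$. We assume $\eta\le1/11$, since otherwise the guarantee below holds for any set.

\begin{algo}\label{alg:sum}\leavevmode
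\begin{enumerate}
\item Compute $C$ by Algorithm~\ref{alg:bait} with $c=\lceil\eta\alpha\rceil$.
\item Let $m=\lfloor(1-3\eta)\alpha\rfloor$. Maximize $\Phi$ over $\{x\in[0,1]^V: x(C)=0,\ x(V)\le m\}$, up to additive error $\eta^2\underline f/\alpha$.
\item Draw $R$ by including each $j$ independently with probability $x_j$.
\item Return $A=C\cup R$ if $|C\cup R|\le\alpha$, and $A=C$ otherwise.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:sum}
Let $f$ be decomposable. Algorithm~\ref{alg:sum} runs in polynomial time, and with probability at least $1-2/\alpha^2$,
\[
\val(A)\ge\Big(1-\frac{\kappa_f}{e}-11\eta\Big)f^\star .
\]
In particular, its ratio is $1-\kappa_f/e-o(1)$ whenever $\beta=o(\alpha)$.
\end{theorem}

\begin{remark}
For general functions of curvature $\kappa_f$, the ratio $1-\kappa_f/e$ is the best possible for~\eqref{eq:plain} with polynomially many evaluations~\cite{svw}. For coverage, beating $1-1/e$ by a constant is NP-hard~\cite{feige}. This hardness carries over to Problem~\ref{pr}: add $\beta$ elements, each covering a private item of very large weight, and raise the budget by $\beta$.
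\end{remark}

\subsection{Intuition behind the algorithms}

\paragraph{A saturated bait does two jobs.}
Flatness shows that the surviving bait elements are worth at least $\theta$ each. Saturation shows that removing $\beta$ elements exposes at most $\theta\beta$ of value in the removed elements outside the bait (Lemma~\ref{lem:bait}). The attacker can do more damage only by removing irreplaceable bait elements. That damage does not count against us, because the same elements can be removed from $A^\star$. Thus no algorithm here needs to compute a worst-case attack.

\paragraph{Why the loss is $\sqrt\delta$.}
Suppose that a fraction $z$ of the budget goes to redundancy. This forgoes about a fraction $z$ of the value of the other elements. It also limits the attacker to a fraction $\delta/z$ of the protected value. The two losses balance at $z\approx\sqrt\delta$. Algorithm~\ref{alg:gs} finds the balance by charging every element the price $t$ and protecting only the surplus $f_t$.

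\paragraph{Sums.}
For a sum of many terms, a few surviving bait elements can change the marginal values of all other elements. The rest of the solution must then complement every possible set of survivors. This requirement is the addition-robustness of D\"utting et al.~\cite{dutting}. Fu, Zhang, and Tao~\cite{fu} meet it through price inequalities, which give $1-1/e$ for coverage. Lemma~\ref{lem:price} adapts their method, with prices taken from the principal partition of each matroid~\cite{fujishige}. Such an inequality holds in expectation for one fixed set of survivors. The bait turns it into a guarantee against an attacker who sees the sample.

\begin{example}
Let $\beta=1$. Two targets have value $1$, and each is observed by two identical sensors. Another $\alpha$ sensors observe distinct targets of tiny positive value. The algorithm of~\cite{tzoumas} takes one valuable sensor as bait, then one sensor for each valuable target, and then only tiny sensors. One valuable target is left unprotected, so the ratio is about $1/2$ however large $\alpha$ is. This $f$ is a weighted matroid rank function, so Algorithm~\ref{alg:gs} achieves at least $(1-\epsilon)(1-1/\sqrt\alpha)$.
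\end{example}

\section{Limits of approximation}

Define
\[
\Lambda(\delta)=
\begin{cases}
\dfrac{\sqrt{1-\delta}}{\sqrt{1-\delta}+\sqrt\delta}, & 0<\delta<1/2,\\[3mm]
1-\delta, & 1/2\le\delta<1.
\end{cases}
\]

\begin{theorem}\label{th:lower}
Fix $\delta\in(0,1)$ and $\epsilon>0$. There is $c_0>0$ such that the following holds for all large $\alpha$, with $\beta=\lceil\delta\alpha\rceil$. For every randomized algorithm that makes at most $e^{c_0\alpha}$ evaluations, there is a weighted matroid rank function on $O(\alpha)$ elements for which the output satisfies
\[
\E[\val(A)]\le(\Lambda(\delta)+\epsilon)f^\star .
\]
For $\delta\ge1/2$, the function can be taken to be unweighted.
\end{theorem}

As $\delta\to0$, both $\lambda(\delta)$ and $\Lambda(\delta)$ equal $1-\sqrt\delta+O(\delta)$. As $\delta\to1$, their quotient tends to $1$. Together with Theorem~\ref{th:rank}, this gives the following.

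\begin{corollary}
For gross substitutes, the best polynomial-time ratio at attack fraction $\delta$ is $1-\sqrt\delta+O(\delta)$ as $\delta\to0$, and $(1-o(1))(1-\delta)$ as $\delta\to1$. For matroid rank functions and every $\delta\ge1/2$, it is $1-\delta$, up to an additive loss of less than one unit of rank.
\end{corollary}

\begin{center}
\begin{tabular}{l|ccccc}
$\delta$ & $0.01$ & $0.1$ & $0.25$ & $0.5$ & $0.9$\\\hline
achievable, $\lambda(\delta)$ & $0.904$ & $0.718$ & $0.566$ & $0.382$ & $0.092$\\
upper limit, $\Lambda(\delta)$ & $0.909$ & $0.750$ & $0.634$ & $0.500$ & $0.100$
\end{tabular}
\end{center}

\begin{remark}
These results refine both suggestions of~\cite[Remark~4]{tzoumas}. High curvature need not make Problem~\ref{pr} hard, since Theorem~\ref{th:gs} applies at $\kappa_f=1$. Also, for gross substitutes, the tractability of~\eqref{eq:plain} carries over with vanishing loss precisely when the attacked fraction vanishes.
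\end{remark}

\section{Concluding remarks \& Future work}

For gross substitutes and for decomposable functions, resilience against $o(\alpha)$ removals costs asymptotically nothing in approximation ratio. For gross substitutes, we also found the exact rate $\sqrt{\beta/\alpha}$ at which a cost appears.

Two questions remain open here. First, we have not closed the gap between $\lambda(\delta)$ and $\Lambda(\delta)$ at intermediate $\delta$ for general gross substitutes; we conjecture that $\Lambda$ is the true threshold. Second, our guarantees do not cover arbitrary submodular functions. In particular, they do not cover the log-determinant objectives used in the simulations of~\cite{tzoumas}.

\appendix
\section*{Appendix: Proofs of Theorems~\ref{th:gs}--\ref{th:lower}}

\subsection*{A. Two lemmas on baits}

\begin{lemma}\label{lem:bait}
If $C'$ is $(h,\theta)$-saturated, then $h(B\setminus C'\,|\,C'\setminus B)\le\theta|B|$ for every $B\subseteq V$.
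\end{lemma}

\begin{proof}
The function $\sigma(X)=h(X)-\theta|X|$ is submodular. It is nonnegative on subsets of $C'$, and $\sigma(Y_j)\le0$ for all $j\notin C'$. Form $Y=\bigcup_{j\in B\setminus C'}Y_j$ one set at a time. Each new set meets the union of the earlier ones inside $C'$, so submodularity and induction give $\sigma(Y)\le0$. Since $B\setminus C'\subseteq Y$ and $Y\setminus B\subseteq C'\setminus B$,
\[
h(B\setminus C'\,|\,C'\setminus B)\le h(Y)-h(Y\setminus B)\le\theta|Y|-\theta|Y\setminus B|\le\theta|B|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alg2}
Algorithm~\ref{alg:bait} runs in polynomial time. For some $\theta\ge0$, its output $C$ is $(f,\theta)$-flat and contains an $(f,\theta)$-saturated set $C'$.
\end{lemma}

\begin{proof}
Each minimum ratio is computed by parametric submodular minimization~\cite{fujishige}. Let $\theta_i$ be the max-min ratio at step $i$, and let $\theta=\min_i\theta_i$. If the last element of a nonempty $X\subseteq C$ was added at step $i$, then $f(X)\ge\theta_i|X|$. Hence $C$ is flat. Let $C'$ be the current set just before a step with $\theta_i=\theta$. At that step, every $j\notin C'$ has minimum ratio at most $\theta$, which provides $Y_j$.
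\end{proof}

\subsection*{B. Proof of Theorem~\ref{th:gs}}

We use the following property of gross substitutes, due to Murota and Shioura~\cite[Remark~3.3]{murota}:
\begin{equation}\label{eq:exch}
|X|<|Y|\ \Longrightarrow\ f(X)+f(Y)\le f(X+j)+f(Y-j)\ \text{ for some }j\in Y\setminus X.
\end{equation}
The next lemma collects standard consequences.

\begin{lemma}\label{lem:gs}
Let $f$ be gross substitutes, $t>0$, and $Z\subseteq V$.
\begin{enumerate}
\item[(a)] $f_t$ is monotone submodular, and $f_t(\emptyset)=0$.
\item[(b)] Each greedy prefix of $Z$ maximizes $f$ among the subsets of $Z$ of its size. The prefix of length $d_t(Z)$ attains $f_t(Z)$. Hence $f(Z)\ge f_t(Z)+t\,d_t(Z)$.
\item[(c)] If $L$ is a greedy prefix of $Z$ with $|L|\le d_t(Z)$, then $d_t(S)\ge|L\cap S|$ for all $S\subseteq V$. In particular, $d_t$ is monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only submodularity needs proof. Let $P$ attain $f_t(X\cup Y)$ and let $Q$ attain $f_t(X\cap Y)$. Apply Definition~\ref{def:gs} to $P$, $Q$, and $I=P\setminus X$. The two resulting sets lie in $X$ and in $Y$, respectively, and their sizes sum to $|P|+|Q|$.

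(b) Let $X$ and $Y$ be optimal subsets of $Z$ of sizes $k$ and $k+1$. By~\eqref{eq:exch}, some $j\in Y\setminus X$ has $f(X+j)\ge f(Y)+f(X)-f(Y-j)\ge f(Y)$. Induction gives the first claim. The greedy gains are nonincreasing, which gives the rest.

(c) By (b), $f(j|L-j)\ge t$ for all $j\in L$. By submodularity, the same holds with $L'=L\cap S$ in place of $L$. Let $J$ be the greedy prefix of $S$ of length $d_t(S)$. If $|J|<|L'|$, then~\eqref{eq:exch} gives $j\in L'\setminus J$ with $f(j|J)\ge f(j|L'-j)\ge t$. This contradicts the definition of $d_t(S)$.
\end{proof}

The definition of $\lambda$ reads $\beta\lambda=r\gamma^2$, or equivalently $(1-\delta)\gamma^2+\delta\gamma=\delta$. The left side of the latter increases with $\gamma$. It is at most $\delta$ at $\gamma=\delta$, and at least $\delta$ at $\gamma=\sqrt\delta$. Therefore
\begin{equation}\label{eq:param}
\delta\le\gamma\le\sqrt\delta,\qquad \frac\beta\gamma+r=\frac r\lambda,\qquad \frac\beta\gamma+r\le2\alpha .
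\end{equation}

\paragraph{Step 1: the final state.}
Lowering $t$ raises $f_t$ and lowers $t/\gamma$, so $C$ is $(f_t,t/\gamma)$-flat at all times. Line 2 ensures $|C|\le\alpha$. From now on, $C$ and $t$ denote their final values. We define $t'\ge t$ and $C'\subseteq C$ such that
\begin{equation}\label{eq:state}
C'\text{ is }(f_{t'},t'/\gamma)\text{-saturated},\qquad d_{t'}(V\setminus C)\le|L| .
\end{equation}

If the loop ends at line 4, take $t'=t$ and $C'=C$. Then~\eqref{eq:state} holds because the tests in lines 2 and 3 failed.

Suppose that the loop ends at line 2. At the initial price, every element counted in line 2 has $f(j)>\underline f$, so the count is at most $\beta<\alpha$. Hence line 5 was executed at least once. Let $t'=t/(1-\epsilon)$ and $C'$ be the price and the set just before its last execution. Then $C'$ is saturated, because the test in line 3 failed. If $C=C'$, the second part of~\eqref{eq:state} is the failed test in line 2 at price $t'$. Otherwise, let $j$ be the last element added. The test in line 2 failed just before that, so Lemma~\ref{lem:gs}(c) gives
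\[
d_{t'}(V\setminus C)\le d_t(V\setminus(C-j))\le\alpha-1-|C-j|=|L| .
\]

\paragraph{Step 2: an upper bound on $f^\star$.}
Fix $B\subseteq A$ with $|B|=\beta$. Let $S=A\setminus B$ and $h=f_{t'}$. The set $A^\star$ has a subset $J$ of size $r$ that avoids $B\cap C$. Thus
\[
f^\star\le f(J)\le h(J)+t'r\le h\big((C\setminus B)\cup(V\setminus C)\big)+t'r .
\]
By~\eqref{eq:state} and Lemma~\ref{lem:gs}(b), $h(L)=h(V\setminus C)$. By submodularity, we may therefore replace $V\setminus C$ by $L$ in the last expression. Now $(C\setminus B)\cup L=S\cup(B\cap L)$, where $B\cap L\subseteq B\setminus C'$ and $C'\setminus B\subseteq S$. Lemma~\ref{lem:bait} gives $h(B\cap L|S)\le t'\beta/\gamma$. Since $h\le f_t$, we obtain
\begin{equation}\label{eq:upper}
f^\star\le f_t(S)+t'\Big(\frac\beta\gamma+r\Big).
\end{equation}
If the loop ended at line 4, then~\eqref{eq:param} and~\eqref{eq:upper} give $f^\star\le f(S)+2\alpha t\le f(S)+\epsilon f^\star$. This proves the approximation bound in that case.

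\paragraph{Step 3: a lower bound on $f(S)$.}
Suppose that the loop ended at line 2, so that $|L|\le d_t(V\setminus C)$. Let $z=|C\setminus B|$, so that $|L\cap S|=r-z$. Parts (b) and (c) of Lemma~\ref{lem:gs}, followed by the flatness of $C$, give
\begin{equation}\label{eq:lower}
f(S)\ \ge\ f_t(S)+t(r-z)\ \ge\ \frac{tz}\gamma+t(r-z)\ =\ tr+\frac\lambda\gamma\,tz .
\end{equation}
Combining~\eqref{eq:param}, \eqref{eq:upper}, and~\eqref{eq:lower},
\begin{align*}
f^\star&\le f(S)-t(r-z)+\frac{t'r}\lambda\\
&=f(S)+\frac\gamma\lambda\Big(tr+\frac\lambda\gamma tz\Big)+\Big(\frac{t'}t-1\Big)\frac{tr}\lambda\\
&\le f(S)\Big(1+\frac\gamma\lambda+\frac{t'/t-1}\lambda\Big)=\frac{f(S)}{(1-\epsilon)\lambda}.
\end{align*}
Finally, $\lambda\ge1-\sqrt\delta$ by~\eqref{eq:param}.

\paragraph{Running time.}
There are at most $\alpha$ additions and $O(\epsilon^{-1}\log(\alpha/\epsilon))$ price changes. Each needs at most $|V|$ submodular minimizations. By Lemma~\ref{lem:gs}(b), one greedy run evaluates $f_t$.\qed

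\subsection*{C. Proof of Theorem~\ref{th:rank}}

Take $\theta$ and $C'\subseteq A$ from Lemma~\ref{lem:alg2}. Fix $B\subseteq A$ with $|B|=\beta$, and let $S=A\setminus B$. Flatness gives $f(S)\ge\theta r$. If $\theta>1/2$ we are done, because $f^\star\le r$ and $1-\delta\le1/2$. So assume $\theta\le1/2$.

Let $Y=\bigcup_{j\notin C'}Y_j$. Then $V\setminus Y\subseteq C'$. Let $D=(A^\star\cap B)\setminus Y$ and $b=|D|$. Every element of $A^\star\setminus D$ lies in $Y$ or in $S$.

\paragraph{Step 1: a random independent set.}
Let the vector $z$ equal $\theta$ on $Y\cap C'$ and $0$ elsewhere. By flatness, $z$ lies in the independence polytope of the matroid. Also $z(B)\le\theta(\beta-b)$. By Edmonds' matroid intersection theorem~\cite{edmonds}, this polytope remains integral after adding the constraint that the coordinates in $B$ sum to at most $\lceil z(B)\rceil$. Hence there is a random independent set $I\subseteq C'$ with marginals $z$ that always satisfies
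\[
|I\cap B|\le\theta(\beta-b)+1 .
\]
For $j\notin C'$, the quantity $f(Y_j)-|I\cap Y_j|$ is a nonnegative integer. Its mean is $f(Y_j)-\theta(|Y_j|-1)\le\theta$. So $I$ spans $Y_j$ with probability at least $1-\theta$. We may therefore fix an outcome $I$ such that $S\cup I$ spans all but at most $\theta(\alpha-b)$ elements of $A^\star\setminus D$.

\paragraph{Step 2: an attack on $A^\star$.}
Remove from $A^\star$ the set $D$ and $\beta-b$ further elements, taking the unspanned ones first. We have $\theta(\alpha-2b)\le\beta-b$. Indeed, this is clear if $\alpha<2b$, and otherwise it follows from $\theta\le1/2$ and $\beta\ge\alpha/2$. Rearranging gives $\theta(\alpha-b)-(\beta-b)\le\theta b$, so at most $\theta b$ unspanned elements remain. Since $I\setminus S=I\cap B$,
\[
f^\star\le f(S\cup I)+\theta b\le f(S)+\theta\beta+1\le f(S)\Big(1+\frac\beta r\Big)+1=\frac{f(S)}{1-\delta}+1 .
\]
This proves the theorem.\qed

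\subsection*{D. Proof of Theorem~\ref{th:sum}}

\begin{lemma}\label{lem:split}
The function $f-\ell$ is decomposable, and $f-\ell\le\kappa_ff$.
\end{lemma}

\begin{proof}
The inequality follows from $\ell(X)\ge(1-\kappa_f)\sum_{j\in X}f(j)\ge(1-\kappa_f)f(X)$. Since $\ell$ is additive over the terms of $f$, it remains to treat a single term.

For a rank function, subtracting $\ell$ turns the coloops into loops.

For $\min\{b,a(X)\}$, let $\Delta=a(V)-b$. If $\Delta\le0$, the term is modular and nothing remains. Otherwise $\ell_j=(a_j-\Delta)^+$. With $a'=a-\ell$, the remainder is $\min\{b-\ell(X),a'(X)\}$. We claim that this equals $\min\{b-\ell(V),a'(X)\}$. The claim is clear if $\ell(X)=\ell(V)$. If not, $X$ misses an element with $a'_j=\Delta$. Then $a'(X)\le a'(V)-\Delta=b-\ell(V)$, and both expressions equal $a'(X)$.
\end{proof}

For $y\in[0,1]^V$, let $R_y$ contain each $j$ independently with probability $y_j$. Fix a nonzero term $g=g_u$. For $s>0$, let $F_s$ be the largest minimizer in the definition of $H_u(y,s)$, and set
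\[
\pi_j=g(j)\int_0^\infty e^{-s}\,\mathbf 1[j\notin F_s]\,ds .
\]
Each $H_u(\cdot,s)$ is a minimum of affine functions, so $\pi$ is a supergradient of $\int_0^\infty e^{-s}H_u(\cdot,s)\,ds$ at $y$.

\begin{lemma}\label{lem:price}
For all $O,T\subseteq V$ with $y(T)=0$,
\[
\E\,g(R_y\cup T)\ge(1-1/e)\,g(O\cup T)+\pi\cdot(y-\mathbf 1_O).
\]
\end{lemma}

\begin{proof}
Let $q(s)=g(F_s\cup T)$ and $Q=g(O\cup T)$. We first show that
\begin{equation}\label{eq:round}
\E\,g(R_y\cup T)\ge\int_0^\infty e^{-s}q(s)\,ds .
\end{equation}

\emph{Budget-additive terms.} Write $g(X)=\min\{b,a(X)\}$ with $a_j=g(j)$ and $b=g(V)$, and let $d=a\cdot y/b$. Then $F_s=V$ for $s\le d$, and $F_s=\emptyset$ for $s>d$. So the right side of~\eqref{eq:round} is $g(T)+(b-g(T))(1-e^{-d})$. Since $R_y$ is disjoint from $T$,
\[
g(R_y\cup T)\ge g(T)+(b-g(T))\Big(1-\prod_{j\in R_y}(1-a_j/b)\Big).
\]
The product has mean $\prod_j(1-y_ja_j/b)\le e^{-d}$, which gives~\eqref{eq:round}.

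\emph{Rank terms.} Scale $g$ to be a rank function. The sets $F_s$ grow as $s$ decreases; they form the principal partition~\cite{fujishige}. Denote the distinct ones by $F^0\subset\dots\subset F^k$, where $g(F^0)=0$. For $i\ge1$, let $d_i$ be the supremum of the values $s$ with $F_s=F^i$. By continuity, $F^i$ is a minimizer at $s=d_i$. The right side of~\eqref{eq:round} equals
\[
g(T)+\sum_{i=1}^k(1-e^{-d_i})\,g(F^i\,|\,F^{i-1}\cup T).
\]
By submodularity, $g(R_y\cup T)\ge g(T)+\sum_ig(R_y\cap F^i\,|\,F^{i-1}\cup T)$. It suffices to compare the two sums term by term.

For any set $W$, let $X=F^i\cap\operatorname{span}(W)$. Comparing the minimizer $F^i$ with $X$ at $s=d_i$ gives
\[
y(F^i\setminus X)\ge d_i\big(g(F^i)-g(X)\big)\ge d_i\,g(F^i|W).
\]
We now use the Poisson argument of~\cite{ccpv}. Start from $W=F^{i-1}\cup T$, and add each $j\in F^i$ at rate $y_j$. By the last display, the residual rank $g(F^i|W)$ drops by one at a rate of at least $d_i$ times its current value. At time $1$, its mean is thus at most $e^{-d_i}$ times its initial value. By then, each $j$ has arrived independently with probability $1-e^{-y_j}\le y_j$. Monotonicity now gives~\eqref{eq:round}.

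\emph{The prices.} Submodularity gives $Q\le q(s)+\sum_{j\in O\setminus F_s}g(j)$, and so
\[
\pi\cdot\mathbf 1_O\ge\int_0^\infty e^{-s}(Q-q(s))^+ds .
\]
The function $H_u(y,\cdot)$ is piecewise linear, vanishes at $0$, and has slope $g(F_s)$. Integration by parts gives
\[
\pi\cdot y=\int_0^\infty e^{-s}\big(H_u(y,s)-s\,g(F_s)\big)ds=\int_0^\infty(1-s)e^{-s}g(F_s)\,ds .
\]
Discard the range $s>1$, where the integrand is nonpositive. On $[0,1]$, use $g(F_s)\le Q+(q(s)-Q)^+$ and $\int_0^1(1-s)e^{-s}ds=1/e$. This yields
\[
\pi\cdot y\le\frac Qe+\int_0^\infty e^{-s}(q(s)-Q)^+ds .
\]
Subtracting, we get $\pi\cdot(y-\mathbf 1_O)\le\int_0^\infty e^{-s}q(s)\,ds-(1-1/e)Q$. Together with~\eqref{eq:round}, this proves the lemma.
\end{proof}

We now prove the theorem. The definition of $\eta$ gives $\eta^3\alpha\ge\max(\beta,\ln\alpha)\ge1$. In particular, $m\ge(1-4\eta)\alpha$. Take $\theta$ and $C'$ from Lemma~\ref{lem:alg2}.

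Call $T\subseteq C$ a \emph{survivor set} if $|C\setminus T|\le\beta$. There are at most $(e/\bar\delta)^{\bar\delta\alpha}=e^{\eta^3\alpha}$ survivor sets. By flatness, each satisfies
\begin{equation}\label{eq:T}
f(T)\ge\theta(c-\beta)\ge\theta\eta\alpha/2 .
\end{equation}

\paragraph{Step 1: the mean for one survivor set.}
Fix $T$. The set $(A^\star\setminus C)\cup T$ misses at most $\beta$ elements of $A^\star$, so its value is at least $f^\star$. By submodularity, some $O\subseteq A^\star\setminus C$ with $|O|\le m$ has
\[
f(O\cup T)\ge(m/\alpha)f^\star\ge(1-4\eta)f^\star .
\]
Let $\tau=\eta/\alpha$ and $y=(1-\tau)x+\tau\mathbf 1_O$, which is feasible in line 2. Let $w$ be the sum of $\ell$ and the vectors $\pi$ of all terms at $y$. Then $w$ is a supergradient of $\Phi$ at $y$, so
\[
-\eta^2\underline f/\alpha\le\Phi(x)-\Phi(y)\le w\cdot(x-y)=\frac\tau{1-\tau}\,w\cdot(y-\mathbf 1_O).
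\]
Hence $w\cdot(y-\mathbf 1_O)\ge-\eta f^\star$. The modular part satisfies $\E\,\ell(R_y\cup T)=\ell(O\cup T)+\ell\cdot(y-\mathbf 1_O)$. Add to this the inequality of Lemma~\ref{lem:price} for every term, and use Lemma~\ref{lem:split}:
\[
\E f(R_y\cup T)\ge(1-\kappa_f/e)f(O\cup T)-\eta f^\star .
\]
Since $y\le x+\tau\mathbf 1_O$, passing from $y$ to $x$ loses at most $\tau\sum_{j\in O}f(j|T)\le\eta f(O\cup T)$. We conclude that
\begin{equation}\label{eq:mean}
\E f(R\cup T)\ge(1-\kappa_f/e-6\eta)f^\star .
\end{equation}

\paragraph{Step 2: all survivor sets at once.}
For $Z\subseteq V\setminus C$, define
\[
\phi_T(Z)=\min_{X\subseteq Z}\big(f(T\cup X)+\theta|Z\setminus X|\big).
\]
This is the convolution of a submodular function with a modular one, so it is submodular~\cite{fujishige}. Its marginals lie in $[0,\theta]$, and $\phi_T(\emptyset)=f(T)$. Lemma~\ref{lem:bait}, applied to the set $(C\setminus T)\cup(Z\setminus X)$, gives $f(Z\setminus X\,|\,T\cup X)\le\theta(\beta+|Z\setminus X|)$. Therefore
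\begin{equation}\label{eq:phi}
\phi_T(Z)\ge f(T\cup Z)-\theta\beta .
\end{equation}

We use the following lower tail bound~\cite{cvz}. If $\phi$ is nonnegative, monotone, and submodular, with marginals at most $\theta$, and $\mu=\E\phi(R)$, then
\[
\Pr[\phi(R)<(1-\xi)\mu]\le e^{-\xi^2\mu/(2\theta)} .
\]
(If $\theta=0$, then $\phi$ is constant and the probability is zero.) Apply it to $\phi_T$ with $\xi=4\eta$. By~\eqref{eq:T}, the failure probability is at most $e^{-4\eta^3\alpha}$. So, except with probability $e^{-3\eta^3\alpha}\le\alpha^{-3}$,
\begin{equation}\label{eq:conc}
\phi_T(R)\ge(1-4\eta)\,\E\phi_T(R)\quad\text{for every survivor set }T .
\end{equation}
By Hoeffding's inequality~\cite{hoeffding}, $|R|\le m+\eta\alpha$ except with probability $e^{-2\eta^2\alpha}\le\alpha^{-2}$. When this bound holds, $|C\cup R|\le\alpha$.

\paragraph{Step 3: the attack.}
Suppose that both events hold. Let $B$ be a worst attack on $A=C\cup R$, and let $T=C\setminus B$. Taking $X=R\setminus B$ in the definition of $\phi_T$ shows that $\val(A)\ge\phi_T(R)-\theta\beta$. By~\eqref{eq:mean}, \eqref{eq:phi}, and~\eqref{eq:conc},
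\[
\val(A)\ge(1-\kappa_f/e-10\eta)f^\star-2\theta\beta .
\]
By~\eqref{eq:T}, $2\theta\beta\le4\eta^2f(T)\le4\eta^2\val(A)\le\eta f^\star$. This proves the bound.

\paragraph{Running time.}
Each $H_u(x,\cdot)$ has at most $|V|$ breakpoints, which parametric submodular minimization finds. So $\Phi$ and a supergradient can be evaluated to any precision in polynomial time, and the ellipsoid method implements line 2.\qed

\subsection*{E. Proof of Theorem~\ref{th:lower}}

We adapt the hidden-set argument of Svitkina and Fleischer~\cite{sf}. We hide a whole chain of sets, so that a good attack exists for every amount of redundancy the algorithm might choose.

\paragraph{The instance.}
Fix a small constant $0<\zeta<(1-\delta)/2$. Let $k=\lceil\zeta\alpha\rceil$ and $N=\lceil\alpha/\zeta\rceil$. The ground set is the disjoint union of $X$ and $Y$, with $|X|=N$ and $|Y|=\alpha$. Order $X$ uniformly at random, and let $X_u$ be its first $u$ elements. Call $I\subseteq X$ independent if
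\[
|I|\le k\qquad\text{and}\qquad|I\cap X_u|\le(u/N+\zeta)k\ \text{ for all }u .
\]
This defines a laminar matroid; let $\rho$ be its rank function. Set
\[
f(S)=\frac vk\,\rho(S\cap X)+\frac w\alpha\,|S\cap Y|,
\qquad
(v,w)=\begin{cases}\big((\sqrt\delta+\sqrt{1-\delta})^2,\ 1\big),&\delta<1/2,\\(1,\ 0),&\delta\ge1/2.\end{cases}
\]
Then $f$ is a weighted matroid rank function. For $\delta\ge1/2$, the function $kf$ is an unweighted one.

\paragraph{The optimum.}
Any $k$ of the last $\alpha$ elements of $X$ are independent, because $X_u$ meets these elements only when $u/N>1-\zeta$. Select the last $\beta+k$ elements of $X$ and $\alpha-\beta-k$ elements of $Y$. Every attack leaves rank $k$ in $X$. Hence
\begin{equation}\label{eq:opt}
f^\star\ge v+w(1-2\delta-\zeta)-o(1).
\end{equation}
By symmetry, $f^\star$ does not depend on the order.

\paragraph{The order stays hidden.}
Let $f^\circ$ be $f$ with $\rho(\cdot)$ replaced by $\min\{|\cdot|,k\}$. Fix $S$, and fix a subset of $S\cap X$ of size $\min\{|S\cap X|,k\}$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, this subset violates the constraint for a given $u$ with probability at most $e^{-2\zeta^2k}$. So
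\[
\Pr[f(S)\ne f^\circ(S)]\le Ne^{-2\zeta^3\alpha}.
\]
Let $c_0=\zeta^3$. Fix the random bits of the algorithm and run it on $f^\circ$. Its queries and its output $A$ do not depend on the order. By a union bound, with probability $1-o(1)$ it receives the same answers from $f$, and so returns the same $A$. We may assume $|A|=\alpha$, since $\val$ is monotone.

\paragraph{The attack.}
Let $a=|A\cap X|$. If $a\le\beta$, remove $A\cap X$ and $\beta-a$ other elements. The value left is $w(1-\beta/\alpha)$.

If $a>\beta$, let $u=\min\{N,\lceil(1-\beta/a+\zeta)N\rceil\}$. By Hoeffding's inequality, at most $\beta$ elements of $A\cap X$ lie outside $X_u$, except with probability $e^{-2\zeta^2\beta}$. Removing them leaves rank at most $(1-\beta/a+3\zeta)k$ in $X$, for large $\alpha$.

In both cases, with probability $1-o(1)$,
\begin{equation}\label{eq:alg}
\val(A)\le\max_{\delta\le z\le1}\Big[v\Big(1-\frac\delta z\Big)+w(1-z)\Big]+3\zeta v .
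\end{equation}

\paragraph{The ratio.}
For $\delta\ge1/2$, the maximum in~\eqref{eq:alg} is $1-\delta$, and $f^\star=1$.

For $\delta<1/2$, the inequality of arithmetic and geometric means bounds the maximum by
\[
v+1-2\sqrt{v\delta}=(\sqrt v-\sqrt\delta)^2+1-\delta=2(1-\delta).
\]
Meanwhile, \eqref{eq:opt} gives $f^\star\ge2\sqrt{1-\delta}\,(\sqrt{1-\delta}+\sqrt\delta)-\zeta-o(1)$.

In both cases, $\val(A)/f^\star\le\Lambda(\delta)+O(\zeta)+o(1)$ with probability $1-o(1)$, and this ratio never exceeds $1$. Average over the random bits, and fix an order that attains at most the average. Choosing $\zeta$ small enough completes the proof.\qed

\end{document}
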